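# Truncated linear statistics with rough test functions: how far the Coulomb gas and fermionic descriptions extend

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_1,\dots,x_N$ be the unordered eigenvalues of a one-cut $\beta$-ensemble with a confining potential and a Hölder continuous limiting density, such as the Laguerre ensemble of inverse proper time delays. We study $N^{-1}\sum_{i\le p}f(x_i)$ at fixed $p/N\in(0,1)$. Grabsch, Majumdar and Texier found that its lower tail passes directly from a fermionic phase, with log-probability of order $N$, to a Coulomb gas phase, with log-probability of order $N^2$. We determine how far this scenario extends, for every $\beta>0$.

The Coulomb gas formula gives the coefficient of $N^2$ for every Borel function $f$, provided the energy is minimised over bounded densities. This coefficient may vanish. For integrable $f$ with singularities only in the bulk, the fermionic formula holds exactly down to the temperature at which the Boltzmann factor stops being integrable.

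An intermediate phase can also occur. For bounded $f$ we bound its log-probability from both sides by an energy–entropy functional. We compute it exactly for a logarithmic singularity and for the indicator of a compact set. Both examples realise every order $N^{1+\gamma}$, $0<\gamma<1$, with constants given by the Hurwitz zeta function. A single singularity $-(\ln 1/|x-E|)^{1/2}$ in the bulk removes the Coulomb gas phase altogether, and the exponent $1/2$ is sharp.

## 1 Introduction

Many observables of a chaotic quantum dot are sums over the eigenvalues of a random matrix. Grabsch, Majumdar and Texier studied *truncated* linear statistics (TLS), in which only $p$ of the $N$ eigenvalues are kept. They first kept the largest ones [2] (see also [3]). Then, in connection with partial sums of proper time delays, they kept $p$ eigenvalues chosen regardless of rank [1].

We consider the second problem. The unordered eigenvalues have the law

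$$
\mathbb P(dx)\propto\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^N e^{-\beta NV(x_i)/2}\,dx_i , \tag{1.1}
$$

and the TLS is

$$
s_N=\frac1N\sum_{i=1}^p f(x_i). \tag{1.2}
$$

The ratio $\kappa=p/N\in(0,1)$ is a fixed rational number, and $N\to\infty$ along the integers for which $\kappa N$ is an integer.

For $V(x)=x-\ln x$ and $f(x)=1/x$, the saddle point analysis of [1] finds two regimes in the lower tail. Down to a value $s_0$, the eigenvalue density is frozen and the probability is set by the entropy of $p$ fictitious fermions (Phase II). Below $s_0$, the Coulomb gas has to be deformed (Phase I). Ref. [1] presents Phase II as independent of $f$ and of the ensemble, and argues that the main features survive when $f$ is not monotonic.

Our aim is to find the limits of this universality. Since $s_N$ need not have a density, we work with $\mathbb P(s_N<s)$. Upper tails are obtained by changing $f$ into $-f$.

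**Standing assumptions.** The index $\beta>0$ is arbitrary. The potential $V$ is continuous on an open interval $\Omega$, and $V(x)/\ln(2+x^2)\to+\infty$ at both ends of $\Omega$. The probability measure minimising

$$
\mathscr E[\rho]=-\iint\ln|x-y|\,d\rho(x)\,d\rho(y)+\int V\,d\rho \tag{1.3}
$$

has a density $\rho_0$ which is Hölder continuous on $\mathbb R$. It is positive exactly on an interval $(x_-,x_+)$, the *bulk*, with $S=[x_-,x_+]\subset\Omega$. The Laguerre ensemble of [1] and the Gaussian ensembles satisfy these assumptions. We identify densities with measures.

When $f\in L^1(\rho)$, the smallest value of the TLS compatible with $\rho$ is

$$
s_0[\rho]=\min_{0\le\rho'\le\rho,\ \int\rho'=\kappa}\int f\rho'
=\max_{\mu\in\mathbb R}\Big[\kappa\mu-\int(\mu-f)_+\,\rho\Big]. \tag{1.4}
$$

The second expression shows that it is convex in $\rho$. We write $s_0=s_0[\rho_0]$.

### 1.1 Main results

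**Phase I.** Let $\mathcal A_s$ be the set of bounded probability densities $\rho$, with compact support in $\Omega$, such that $f$ is bounded on $\{\rho>0\}$ and $s_0[\rho]<s$. This set is convex. Let $\omega$ be the probability density proportional to $e^{-\beta V/2}$. The excess energy and the relative entropy are

$$
\mathscr I[\rho]=\mathscr E[\rho]-\mathscr E[\rho_0],\qquad \mathscr H[\rho]=\int\rho\ln(\rho/\omega).
$$

With the convention $\inf\emptyset=+\infty$, set

$$
\Phi_-(s)=\inf_{\mathcal A_s}\mathscr I,\qquad
\mathscr F_N(s)=\inf_{\mathcal A_s}\big(N^2\mathscr I+N\mathscr H\big).
$$

**Theorem 1.** *(a) For every Borel function $f:\Omega\to\mathbb R$ and every $s\in\mathbb R$,*

$$
\boxed{\ \lim_{N\to\infty}N^{-2}\ln\mathbb P(s_N<s)=-\tfrac\beta2\,\Phi_-(s)\ } \tag{1.5}
$$

*(b) There are $c,C>0$, depending only on $V$ and $\beta$, such that for every bounded Borel $f$, all $s'<s$ and all sufficiently large $N$,*

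$$
c\,\mathscr F_N(s)-CN\le-\ln\mathbb P(s_N<s)\le C\,\mathscr F_N(s')+CN. \tag{1.6}
$$

**Phase II.** Let $f\in L^1(\rho_0)$ be not almost everywhere constant on $S$. At inverse temperature $t\ge0$, the Fermi–Dirac occupation is $n_t=(1+e^{tf-y_t})^{-1}$, where $y_t$ is fixed by $\int n_t\rho_0=\kappa$. Write $\mathsf h(n)=-n\ln n-(1-n)\ln(1-n)$. The rate function of [1] is given parametrically by

$$
s(t)=\int f\,n_t\,\rho_0,\qquad \Phi_0(s(t))=\mathsf h(\kappa)-\int\mathsf h(n_t)\,\rho_0 . \tag{1.7}
$$

As $t$ goes from $0$ to $\infty$, $s(t)$ decreases from the typical value $\kappa\int f\rho_0$ to $s_0$.

**Theorem 2.** *Let $f$ be as above. Suppose there is a compact interval $K$ in the bulk such that $f$ is bounded below on $K'\setminus K$ for every compact $K'\subset\Omega$. Put*

$$
t_c=\sup\Big\{t\ge0:\ \int_Ke^{-tf(x)}dx<\infty\Big\}\in[0,\infty].
$$

*(a) For every finite $t$ with $0\le t\le t_c$,*

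$$
\boxed{\ \lim_{N\to\infty}N^{-1}\ln\mathbb P\big(s_N<s(t)\big)=-\Phi_0(s(t))\ } \tag{1.8}
$$

*(b) If $t_c<\infty$ and $s<s_c:=s(t_c)$, then*

$$
\limsup_{N\to\infty}N^{-1}\ln\mathbb P(s_N<s)=-\Phi_0(s_c)-t_c\,(s_c-s). \tag{1.9}
$$

*In particular, (1.8) fails for every $t>t_c$.*

*(c) If $t_c=\infty$ and $s<s_0$, then $N^{-1}\ln\mathbb P(s_N<s)\to-\infty$.*

For $f=\pm1/x$ in the Laguerre ensemble, $t_c=\infty$, which confirms the Phase II rate function of [1]. For $f(x)=\ln|x-E|$ with $E$ in the bulk, $t_c=1$, so Phase II ends at a nonzero temperature.

**Intermediate phase.** Even when Phase II is intact, it need not be followed by Phase I. For $0<\gamma\le1$, let

$$
\zeta_n=\sum_{k=0}^{n-1}(1+\beta k)^{-1/\gamma}.
$$

If $\gamma<1$, this converges to $\zeta_\infty=\beta^{-1/\gamma}\zeta_{\rm H}(1/\gamma,1/\beta)$, where $\zeta_{\rm H}$ is the Hurwitz zeta function. If $\gamma=1$, then $\zeta_n\sim\beta^{-1}\ln n$. Here and below, $\sim$ means that the ratio tends to one.

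**Theorem 3.** *(a) Let $E$ be in the bulk, and let $f_0$ be continuous and bounded below on $\Omega$. Take*

$$
f(x)=f_0(x)-\big(\ln^+(1/|x-E|)\big)^a
$$

*and $s<s_0$. If $0<a<1/2$, then $0<\Phi_-(s)<\infty$. If $1/2\le a<1$, write $a=1/(1+\gamma)$. Then*

$$
\boxed{\ -\ln\mathbb P(s_N<s)\sim\frac{[N(s_0-s)]^{1+\gamma}}{\zeta_N^{\,\gamma}}\ } \tag{1.10}
$$

*At $a=1/2$ the right side is asymptotic to $\beta(s_0-s)^2N^2/\ln N$.*

*(b) For $0<\gamma<1$ and $1-\kappa<\sigma<1$, there is a compact set $\mathcal C$ in the bulk, with $\rho_0(\mathcal C)=\sigma$, such that for $f=\mathbf 1_{\mathcal C}$ and $0<s<s_0=\kappa+\sigma-1$,*

$$
\boxed{\ -\ln\mathbb P(s_N<s)\sim\frac{[N(s_0-s)]^{1+\gamma}}{(1+\gamma)\,\zeta_\infty^{\,\gamma}}\ } \tag{1.11}
$$

*(c) For every sequence $v_N$ with $v_N/N\to\infty$, there is a Borel function $f$ with values in $\{0,1\}$ such that $s_0>0$ and $\mathbb P(s_N=0)\ge e^{-v_N}$ for all large $N$.*

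All these examples have $t_c=\infty$. The last one shows that Theorem 2(c) cannot be improved, even for two-valued functions.

### 1.2 Plan

Section 2 discusses earlier work and the mechanism behind the examples. Sections 3, 4 and 5 prove Theorems 1, 2 and 3 respectively. Section 6 concludes.

## 2 Motivations: continuous *versus* rough test functions

### 2.1 Earlier work

The large deviation principle for the eigenvalue density [4, 5] holds in the weak topology, and therefore controls bounded continuous test functions. The fraction of eigenvalues in suitable sets has recently been treated at speed $N^2$ in [6]. For a general Borel function, the weak closure of the constraint can contain $\rho_0$ while its interior is empty. The principle then gives no information.

Speeds between $N$ and $N^2$ are known for test functions which grow fast at infinity, where outliers dominate [7]. Phase III of [1] is also caused by an outlier. The deviations in Theorem 3 take place inside the bulk, and in part (b) the function is bounded.

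At $\beta=2$, rough weights belong to the theory of orthogonal polynomials. Szegő's first limit theorem holds for integrable weights [8], and Proposition 4 below is a version of it for all $\beta$. Small sets of full capacity are classical in this theory [9], and a threshold for full capacity is established in [10]. Estimates of the Szegő minimum beyond Szegő's condition appear in [11]. Berman [12] related irregular reference measures to phase transitions of Coulomb gases. We have not found Theorems 1–3 in this literature.

Several ideas in the proofs are borrowed:

- Conditioning on a convex constraint and passing to the marginal is Csiszár's argument for independent variables [13].
- Transferring a sharp determinantal inequality to other potentials, and to smaller $\beta$ by Hölder's inequality, follows Berman [14].
- Regularising the charges is standard; see for instance [15].
- Trial states with a prescribed density are a tool of classical density functional theory [16].

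### 2.2 The cost of trapping eigenvalues

The following picture guides Section 5. Placing one eigenvalue in an interval of length $e^{-L}$, with $L\gg\ln N$, costs a factor of about $e^{-L}$. If the interval already holds $k$ eigenvalues, the repulsion changes this factor to $e^{-(1+\beta k)L}$. The same counting underlies overcrowding estimates [17].

A short interval therefore offers a ladder of levels $(1+\beta k)L$. If $f$ takes low values on enough short intervals, filling these ladders is cheaper than deforming the macroscopic density.

## 3 Phase I: Coulomb gas for an arbitrary test function

### 3.1 Formalism

Constants $c,C$ never depend on $N$. We abbreviate $\sum_{i=1}^Ng(x_i)$ by $\sum g$, and denote the empirical measure by $\hat\rho_N$.

The event $\mathcal B_s=\{s_0[\hat\rho_N]<s\}$ says that some choice of $p$ eigenvalues gives a TLS below $s$. By exchangeability,

$$
2^{-N}\,\mathbb P(\mathcal B_s)\le\mathbb P(s_N<s)\le\mathbb P(\mathcal B_s). \tag{3.1}
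$$

Let $H(\mathbb Q)$ be the relative entropy of a law $\mathbb Q$ with respect to $\mathbb P$. We use the two standard inequalities

$$
H(\mathbb Q)\ge\mathbb E_{\mathbb Q}\Psi-\ln\mathbb E\,e^{\Psi},\qquad
-\ln\mathbb P(\mathcal B)\le\frac{H(\mathbb Q)+\ln2}{\mathbb Q(\mathcal B)} . \tag{3.2}
$$

The potential $U(\xi)=\int\ln|\xi-y|\rho_0(y)dy$ is Lipschitz on $\mathbb C$, because the Cauchy transform of a compactly supported Hölder function is bounded. By the Euler–Lagrange conditions, there is a constant $\ell$ such that $W=V-2U-\ell$ is nonnegative and vanishes on $S$. It tends to infinity at both ends of $\Omega$. Define

$$
G(x,y)=\ln|x-y|-U(x)-U(y)+\int U\rho_0,\qquad A=N^{-N}\exp\sum_{i\ne j}G(x_i,x_j).
$$

Writing $\mathscr D[\nu]=-\iint\ln|x-y|\,d\nu\,d\nu$, we have

$$
\iint G\,d\rho\,d\rho=-\mathscr D[\rho-\rho_0],\qquad \mathscr I[\rho]=\mathscr D[\rho-\rho_0]+\int W\rho . \tag{3.3}
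$$

With a normalising constant $Z_N$, the law (1.1) becomes

$$
d\mathbb P=Z_N^{-1}A^{\beta/2}\,e^{-\frac\beta2(N-1)\sum W}\,d\omega^{\otimes N}. \tag{3.4}
$$

We identify the real line with the unit circle through $z(x)=(x-i)/(x+i)$. The uniform measure on the circle is $dm=dx/\pi(1+x^2)$, and $\omega\le Cm$. For a real function $g=\sum_k\hat g_kz^k$, put

$$
\|g\|^2=\sum_{k\ge1}k|\hat g_k|^2=\frac1{8\pi^2}\iint_{\mathbb R^2}\Big(\frac{g(x)-g(y)}{x-y}\Big)^2dx\,dy . \tag{3.5}
$$

This is the usual $H^{1/2}$ seminorm. Its square is at most $C\|g\|_{L^2(\mathbb R)}\|g'\|_{L^2(\mathbb R)}$. It is also at most $C$ times the Dirichlet integral of any extension of $g$ to the upper half plane.

If $\nu$ is a difference of two bounded, compactly supported probability densities, then

$$
\mathscr D[\nu]=\sum_{k\ge1}\frac1k\Big|\int z^kd\nu\Big|^2=\sup_g\Big[\int g\,d\nu-\|g\|^2\Big], \tag{3.6}
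$$

where the supremum is over real trigonometric polynomials.

Our main external input is *Szegő's inequality*. For real $\chi$ with $\|\chi\|<\infty$, and $\Delta=\prod_{i<j}(z_i-z_j)$,

$$
\frac1{N!}\int|\Delta|^2e^{\sum\chi}\,dm^{\otimes N}\le e^{N\hat\chi_0+\|\chi\|^2}. \tag{3.7}
$$

The left side is the Toeplitz determinant with symbol $e^\chi$. After division by $e^{N\hat\chi_0}$, it increases with $N$ to $e^{\|\chi\|^2}$, by the strong Szegő theorem [8, Chaps. 2 and 6].

### 3.2 Bounds on the Gibbs weight

**Lemma 1.** *For every real trigonometric polynomial $g$,*

$$
A\,e^{N\sum g}\le\exp\Big(C_gN+N^2\!\int g\rho_0+N^2\|g\|^2\Big)\prod_{i<j}\min\big(1,N|x_i-x_j|\big)^2. \tag{3.8}
$$

*For every real $g$ with $\|g\|<\infty$, and with $C$ independent of $g$,*

$$
\int A^{\beta/2}e^{\sum g}\,d\omega^{\otimes N}\le\exp\Big(CN+N\!\int g\rho_0+C\|g\|^2\Big). \tag{3.9}
$$

*Proof.* Let $u(z)=\int\ln|z-z(y)|\rho_0(y)dy$. It is harmonic in the unit disc and Lipschitz on its closure. With $c_k=\int z^k\rho_0$, we have $\hat u_0=0$ and $\hat u_k=-\bar c_k/2k$ for $k\ge1$. Also $\int u\rho_0=-d$, where $d=\sum_{k\ge1}|c_k|^2/k$.

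The kernels $\ln|x-y|$ and $\ln|z(x)-z(y)|$ differ by a function of $x$ plus a function of $y$. Such terms cancel in $G$, so

$$
G(x,y)=\ln|z(x)-z(y)|-u(z(x))-u(z(y))-d .
$$

For $\chi=g-2Nu$, the boundedness of $u$ and Parseval's identity give

$$
A\,e^{\sum g}=N^{-N}|\Delta|^2e^{\sum\chi-N^2d+O(N)},\qquad
N\hat\chi_0+\|\chi\|^2-N^2d=N\!\int g\rho_0+\|g\|^2 . \tag{3.10}
$$

To prove (3.8), take $r=e^{-2/N}$. For $z=z(x)$ and $z'=z(x')$, we have $|1-rz\bar z'|^2=(1-r)^2+r|z-z'|^2$ and $|z-z'|\le2|x-x'|$. Hence

$$
|z-z'|\le r^{-1/2}\,|1-rz\bar z'|\,\min\big(1,N|x-x'|\big).
$$

Multiply over ordered pairs, and add and subtract the diagonal terms. With $p_k=\sum_iz_i^k$, this gives

$$
|\Delta|^2\le(CN)^N\exp\Big(-\sum_{k\ge1}\frac{r^k|p_k|^2}k\Big)\prod_{i<j}\min\big(1,N|x_i-x_j|\big)^2 .
$$

On the other hand, the harmonic extension of $\chi$ satisfies

$$
\sum_i\chi(\sqrt r\,z_i)=N\hat\chi_0+2\,\mathrm{Re}\sum_{k\ge1}\hat\chi_kr^{k/2}p_k\le N\hat\chi_0+\|\chi\|^2+\sum_{k\ge1}\frac{r^k|p_k|^2}k .
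$$

For $\chi=N(g-2u)$ we have $|\chi(z)-\chi(\sqrt r z)|\le C_g$. Combining these bounds with (3.10), written for $Ng$, proves (3.8).

For $\beta=2$, (3.9) follows from (3.7) and (3.10), and the same bound holds with $m$ in place of $\omega$. For $\beta>2$, (3.8) with $g=0$ gives $A^{\beta/2}\le e^{CN}A$. For $\beta<2$, Jensen's inequality bounds the integral by $\big(\int Ae^{(2/\beta)\sum g}d\omega^{\otimes N}\big)^{\beta/2}$. In both cases we conclude using $\omega\le Cm$. ∎

### 3.3 Trial states

Let $\rho$ be a bounded probability density with compact support in $\Omega$. Cut the line into consecutive intervals $I_1,\dots,I_N$ of mass $1/N$. Draw independent points $X_i$ with densities $N\rho\mathbf 1_{I_i}$. We call this a *stratified sample*, and write $\mathbb Q_\rho$ for its law after a uniformly random permutation.

**Lemma 2.** *We have $|\ln Z_N|\le CN$ and, with $C$ independent of $\rho$,*

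$$
H(\mathbb Q_\rho)\le\tfrac\beta2N^2\mathscr I[\rho]+N\mathscr H[\rho]+CN . \tag{3.11}
$$

*Proof.* The bound $\ln Z_N\le CN$ follows from (3.8). The entropy of $\mathbb Q_\rho$ relative to $\omega^{\otimes N}$ is $\ln(N^N/N!)+N\mathscr H[\rho]$. If $X_i'$ is an independent copy of $X_i$, then (3.3) gives

$$
\mathbb E_{\mathbb Q_\rho}\ln A=-N\ln N-N^2\mathscr D[\rho-\rho_0]-\sum_i\mathbb E\,G(X_i,X_i').
$$

The $i$-th term of the last sum is at most $C$ plus the logarithm of the length of the arc $z(I_i)$. These lengths add up to $2\pi$. By concavity of the logarithm, the sum is at most $CN-N\ln N$.

By (3.4), we obtain (3.11) with an extra term $\ln Z_N$ on the right. The upper bound on $Z_N$ then gives (3.11). Taking $\rho=\rho_0$ and using $H\ge0$ gives $\ln Z_N\ge-CN$. ∎

Lemmas 1 and 2 have three consequences, the last by Chernoff's bound:

$$
\frac{d\mathbb P}{d\omega^{\otimes N}}\le e^{CN}\,e^{-\frac\beta2(N-1)\sum W}\prod_{i<j}\min\big(1,N|x_i-x_j|\big)^\beta, \tag{3.12}
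$$

$$
\mathbb E\,e^{\sum g}\le\exp\Big(CN+N\!\int g\rho_0+C\|g\|^2\Big), \tag{3.13}
$$

$$
\mathbb P\Big(\Big|\sum g-N\!\int g\rho_0\Big|>\varepsilon N\Big)\le\exp\Big(CN-\frac{c\,\varepsilon^2N^2}{\|g\|^2}\Big). \tag{3.14}
$$

The last two contain no error term involving the smoothness of $g$. This is what allows $f$ to be arbitrary.

### 3.4 Proof of Theorem 1

**Lower bounds on the probability.** Let $\rho\in\mathcal A_{s'}$ with $s'<s$, and suppose $|f|\le R$ on $\{\rho>0\}$. By (1.4),

$$
\big|s_0[\hat\rho_N]-s_0[\rho]\big|\le\int_{-R}^R\big|\hat\rho_N(f\le y)-\rho(f\le y)\big|\,dy \tag{3.15}
$$

holds $\mathbb Q_\rho$-almost surely. Under $\mathbb Q_\rho$, the variable $N\hat\rho_N(f\le y)$ is a sum of independent indicators with mean $N\rho(f\le y)$. The right side of (3.15) therefore has mean at most $R/\sqrt N$, so

$$
\mathbb Q_\rho(\mathcal B_s)\ge1-\frac{R}{(s-s')\sqrt N}.
$$

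Now apply (3.1), (3.2) and (3.11). If $f$ is bounded, the estimate is uniform in $\rho$, and we get the right inequality of (1.6). For general $f$, each fixed $\rho\in\mathcal A_s$ lies in some $\mathcal A_{s'}$ with $s'<s$. This gives $\liminf N^{-2}\ln\mathbb P(s_N<s)\ge-\frac\beta2\Phi_-(s)$.

**Upper bounds on the probability.** We may assume $\mathbb P(\mathcal B_s)>0$. Let $\mathbb Q$ be $\mathbb P$ conditioned on

$$
\mathcal B_s\cap\big\{|f(x_i)|+|V(x_i)|\le R_N\text{ for all }i\big\},
$$

with $R_N$ so large that $H(\mathbb Q)\le-\ln\mathbb P(\mathcal B_s)+\ln2$. Its one-point density $\rho_N$ is bounded, by (3.12). Convexity gives $s_0[\rho_N]\le\mathbb E_{\mathbb Q}\,s_0[\hat\rho_N]<s$. Hence $\rho_N\in\mathcal A_s$.

Use (3.2) with $\Psi=cN\sum g+\frac\beta2(N-1)\sum W$, for a small constant $c$. Bound $\mathbb Ee^\Psi$ by (3.4) and (3.9), and optimise over $g$ with (3.6). This gives the first of the inequalities

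$$
H(\mathbb Q)\ge cN^2\mathscr I[\rho_N]-CN,\qquad H(\mathbb Q)\ge N\mathscr H[\rho_N]-CN. \tag{3.16}
$$

The second follows from (3.12) and the superadditivity of entropy relative to a product measure. Adding the two proves the left inequality of (1.6).

It remains to recover the constant $\beta/2$. Suppose that $H(\mathbb Q)/N^2\to\frac\beta2\phi<\infty$ along a subsequence. By (3.16), $\mathscr I[\rho_N]$ is bounded. Along a further subsequence, $\int W\rho_N$ converges to some $w$, and $\rho_N-\rho_0$ converges weakly to some $\nu$ in the Hilbert space with norm $\mathscr D^{1/2}$.

For a fixed trigonometric polynomial $g$, use (3.2) with $\Psi=\frac\beta2\sum\big(Ng+(N-1)W\big)$, and bound $\mathbb Ee^\Psi$ by (3.8). In the limit,

$$
\phi\ge\langle g,\nu\rangle-\|g\|^2+w .
$$

Taking the supremum over $g$ gives $\phi\ge\mathscr D[\nu]+w$.

By Mazur's lemma, suitable finite convex combinations of the $\rho_N-\rho_0$, with indices tending to infinity, converge to $\nu$ in norm. The corresponding densities belong to $\mathcal A_s$, and their excess energies tend to $\mathscr D[\nu]+w$. Therefore $\Phi_-(s)\le\phi$, which completes the proof of (1.5). ∎

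## 4 Phase II: fictitious fermions and their lowest temperature

The grand canonical partition function of the fermions is $\prod_i(1+e^{y-tf(x_i)})$. We must average it knowing only that each factor is integrable, so Hölder's inequality is not directly available. We first smooth the factors on the scale of the level spacing.

### 4.1 Smoothing

Let $\Pi_N(x)=N/\pi(1+N^2x^2)$. As a function of one eigenvalue, the density (1.1) is proportional to

$$
F(x)=e^{-\beta NV(x)/2}\prod_{j=2}^N|x-x_j|^\beta .
$$

**Lemma 3.** *Let $K$ be a compact subset of the bulk. For all $x\in K$ and all real $x_2,\dots,x_N$,*

$$
F(x)\le C_K\int_S\Pi_N(x-y)F(y)\,dy . \tag{4.1}
$$

*Proof.* On $S$, the function $F$ is a constant multiple of $\tilde F(\xi)=e^{-\beta NU(\xi)}\prod_{j\ge2}|\xi-x_j|^\beta$. Since the $x_j$ are real and $U$ is Lipschitz, $\tilde F(x)\le C\tilde F(x+i/N)$.

Write $S=[\bar x-R,\bar x+R]$, and map the unit disc onto the complement of $S$ by $\xi(z)=\bar x+\frac R2(z+1/z)$. The function $|1-z^2|\,\tilde F(\xi(z))$ is continuous on the closed disc and vanishes at $0$. It is subharmonic inside, because its logarithm is.

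Define $z_0$ by $\xi(z_0)=x+i/N$. Then $|z_0|\ge c$. The real part of this equation gives $|\cos\arg z_0|\le|x-\bar x|/R\le1-c$, so $|1-z_0^2|\ge c$. The imaginary part gives $1-|z_0|\le C/N$. Poisson's inequality yields

$$
\tilde F(x+i/N)\le\frac CN\int_0^{2\pi}\frac{\tilde F(\xi(e^{i\theta}))\,|\sin\theta|}{|e^{i\theta}-z_0|^2}\,d\theta .
$$

Put $y=\xi(e^{i\theta})$. Then $|dy|=R|\sin\theta|\,d\theta$ and $|y-x-i/N|\le C|e^{i\theta}-z_0|$, which gives (4.1). ∎

Let $v\ge0$ be integrable and supported in $K$, and set $\tilde v=C_K\,\Pi_N*v$. Applying (4.1) to each eigenvalue in turn gives, for any $w_0\ge0$,

$$
\mathbb E\prod_i(w_0+v)(x_i)\le\mathbb E\prod_i(w_0+\tilde v)(x_i). \tag{4.2}
$$

Since $|\tilde v'|\le N\tilde v$, the function $g=\ln(1+\tilde v)$ satisfies $0\le g\le\min(\tilde v,\sqrt{\tilde v})$ and $|g'|\le N\sqrt{\tilde v}$. Hence $\int g\rho_0\le C\int v$ and $\|g\|^2\le CN\int v$. By (3.13), for every $q\ge1$,

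$$
\Big(\mathbb E\prod_i\big(1+\tilde v(x_i)\big)^q\Big)^{1/q}\le\exp\Big(\frac{CN}q+CqN\!\int v\Big). \tag{4.3}
$$

### 4.2 Moment generating function: a Szegő theorem for all $\beta$

**Proposition 4.** *Let $w\ge1$ be a Borel function, integrable on a compact subset $K$ of the bulk and bounded outside $K$. Then*

$$
\lim_{N\to\infty}\frac1N\ln\mathbb E\prod_{i=1}^Nw(x_i)=\int\rho_0\ln w . \tag{4.4}
$$

*Moreover, $N^{-1}\sum\psi\to\int\psi\rho_0$ in probability for every bounded Borel function $\psi$.*

*Proof.* Fix $q\ge3$. Choose $M$ so large that $v=(w-M)_+$ is supported in $K$ and $\int v\le q^{-2}$. Let $\psi=\ln\min(w,M)$, extended by zero outside $\Omega$. Its Fejér means converge boundedly almost everywhere. So there is a trigonometric polynomial $g$ with

$$
\int e^{q(\psi-g)}d\omega\le2,\qquad\int g\rho_0\le\int\psi\rho_0+\frac1q .
$$

By (4.2),

$$
\mathbb E\prod_iw(x_i)\le\mathbb E\Big[e^{\sum g}\;e^{\sum(\psi-g)}\prod_i\big(1+\tilde v(x_i)\big)\Big].
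$$

The right side is at most the product of the $L^q$ norms of the three factors. Estimate them by (3.13), (3.12) and (4.3) respectively. The upper limit in (4.4) is then at most $\int\rho_0\ln w+C/q$. Letting $q\to\infty$ proves the upper bound.

Now let $\psi$ be any bounded Borel function. Apply the upper bound to constant multiples of $e^{\pm\psi}$. Markov's inequality gives the law of large numbers. Applying that law to $\ln\min(w,M)$, and letting $M\to\infty$, gives the lower bound in (4.4). ∎

### 4.3 Large deviations: proof of Theorem 2(a) and (c)

By (3.12), for any $R$ there is a compact set $K'$, with $S\subset K'\subset\Omega$, which contains all eigenvalues except with probability $e^{-RN}$ for large $N$. Since $R$ is arbitrary, we may set $f=0$ outside $K'$. From now on, $f$ is therefore bounded below outside $K$.

Define

$$
\Lambda(t)=\min_y\Big[\int\rho_0\ln\big(1+e^{y-tf}\big)-\kappa y\Big]-\mathsf h(\kappa).
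$$

The bracket is continuously differentiable and strictly convex in $(t,y)$, and the minimum is at $y_t$. So $\Lambda$ is continuously differentiable and strictly convex, with

$$
\Lambda'(t)=-s(t),\qquad\Phi_0(s(t))=-t\,s(t)-\Lambda(t).
$$

In particular $\Phi_0$ is strictly convex, with slope $-t$ at $s(t)$. We have $s(t)\ge s_0$ by (1.4). The inequality $\ln(1+e^b)\ge nb$, valid for $0\le n\le1$, gives $\Lambda(t)\ge-ts_0-\mathsf h(\kappa)$. Hence $s(t)$ decreases to $s_0$.

By exchangeability,

$$
\binom Np e^{py}\,\mathbb E\,e^{-tNs_N}\le\mathbb E\prod_i\big(1+e^{y-tf(x_i)}\big).
$$

Proposition 4 and Markov's inequality give

$$
\limsup_{N\to\infty} N^{-1}\ln\mathbb P(s_N<s)\le ts+\Lambda(t)=-\Phi_0(s(t))-t\,\big(s(t)-s\big) \tag{4.5}
$$

for $0\le t<t_c$. This bound is trivial at $t=0$, and extends to a finite $t_c$ by continuity. It proves the upper bounds in (a) and (b). Letting $t\to\infty$ proves (c).

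The lower bounds rest on the following count.

**Lemma 5.** *Let $t\ge0$, $s>s(t)$ and $\varepsilon>0$. With probability tending to one, at least a fraction $e^{-N(\Phi_0(s(t))+\varepsilon)}$ of the $p$-element subsets $I\subset\{1,\dots,N\}$ satisfy $\sum_{i\in I}f(x_i)<Ns$. The same holds for the $(p-1)$-element subsets of $\{2,\dots,N\}$.*

*Proof.* Let $n=\mathbf 1_{|f|\le R}\,(1+e^{tf-y})^{-1}$, with $y$ fixed by $\int n\rho_0=\kappa$. For large $R$, dominated convergence gives $\int fn\rho_0<s$ and $\int\mathsf h(n)\rho_0>\int\mathsf h(n_t)\rho_0-\varepsilon/2$.

Split $\{|f|\le R\}$ into finitely many sets $B_k$, on each of which $f$ varies by less than $s-\int fn\rho_0$. Discard those with $\rho_0(B_k)=0$. Choose integers $p_k$ with sum $p$ (or $p-1$) such that $p_k/N\to\int_{B_k}n\rho_0$. For large $N$, every subset made of $p_k$ eigenvalues from each $B_k$ has sum below $Ns$.

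Let $N_k$ be the number of available eigenvalues in $B_k$. By Proposition 4, $N_k/N\to\rho_0(B_k)$ in probability. Stirling's formula and the concavity of $\mathsf h$ then give, with probability tending to one,

$$
\prod_k\binom{N_k}{p_k}\ge\exp\Big(N\!\int\mathsf h(n)\rho_0-o(N)\Big).
$$

Dividing by $\binom Np\le e^{N\mathsf h(\kappa)}$ concludes the proof. ∎

Apply the lemma at an inverse temperature $t'>t$, with $s=s(t)$. Use exchangeability and let $t'\downarrow t$. This proves (a).

### 4.4 Beyond $t_c$: one eigenvalue sits on the singularity

We prove the lower bound in (1.9). We may assume that $K$ has positive length.

We first show that an eigenvalue can be inserted anywhere in $K$ at subexponential cost. Let $\mathcal G_N$ be events depending only on $x_2,\dots,x_N$, with $\mathbb P(\mathcal G_N)\to1$. We claim that, uniformly over Borel sets $B\subset K$,

$$
\mathbb P(x_1\in B,\ \mathcal G_N)\ge|B|\,e^{-o(N)} . \tag{4.6}
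$$

Indeed,

$$
|K|\;\mathbb P(x_1\in B,\ \mathcal G_N)=\int_B\mathbb E\Big[\frac{F(y)}{F(x_1)}\,\mathbf 1_{x_1\in K}\,\mathbf 1_{\mathcal G_N}\Big]dy .
$$

For small $\eta>0$, put $k_\eta(x)=\ln\max(|x|,\eta)$. For $y,x_1\in K$,

$$
\frac1\beta\ln\frac{F(y)}{F(x_1)}\ge\sum_{j\ge2}\big[k_\eta(y-x_j)-k_\eta(x_1-x_j)\big]-N\big[U(y)-U(x_1)\big]-\sum_j\ln^+\frac\eta{|y-x_j|}.
$$

The functions $k_\eta(y-\cdot)-k_\eta(y'-\cdot)$, for $y,y'\in K$, are uniformly bounded and uniformly Lipschitz. Also, $\hat\rho_N\to\rho_0$ weakly in probability. So the first two terms together exceed $-C\eta N$ with probability tending to one.

For the last term, take $1+v(x)=\max\big(1,(\eta/|y-x|)^{1/2}\big)$, so that $\int v=2\eta$. Apply (4.2) and (4.3) on a slightly larger interval than $K$, with $q=\eta^{-1/2}$. By Markov's inequality, the last sum is at most $C\sqrt\eta\,N$ with probability tending to one, uniformly in $y$. Since $\mathbb P(x_1\in K)\to\rho_0(K)>0$ and $\eta$ is arbitrary, (4.6) follows.

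Now let $\delta=s_c-s+\varepsilon$ and $B_N=\{x\in K:f(x)<-\delta N\}$. By the definition of $t_c$, there are arbitrarily large $b$ with

$$
|\{x\in K:f(x)<-b\}|\ge e^{-(t_c+\varepsilon)b}.
$$

The allowed values of $N$ have bounded gaps, so $|B_N|\ge c\,e^{-(t_c+\varepsilon)\delta N}$ for infinitely many $N$.

Take for $\mathcal G_N$ the event of Lemma 5 for $(p-1)$-element subsets, with $t=t_c$ and threshold $s_c+\varepsilon$. It is symmetric in $x_2,\dots,x_N$, so

$$
\mathbb P(s_N<s)\ge e^{-N(\Phi_0(s_c)+\varepsilon)}\;\mathbb P(x_1\in B_N,\ \mathcal G_N).
$$

Using (4.6) and letting $\varepsilon\to0$ proves (1.9). By strict convexity, the right side of (1.9) exceeds $-\Phi_0(s)$ for $s_0<s<s_c$. This completes the proof of Theorem 2. ∎

## 5 Intermediate phase ($s<s_0$): trapped eigenvalues

Throughout this section, $\delta=s_0-s$ and $b_k=1+\beta k$. In Sections 5.2 and 5.3, (3.1) allows us to work with $\mathcal B_s$.

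### 5.1 Two estimates

Let $L\ge0$ be a function with $\int e^{(1-\varepsilon)L}d\omega<\infty$, and let $T$ be a number. Integrating (3.12) gives

$$
\mathbb P\Big(\prod_{i<j}\min\big(1,N|x_i-x_j|\big)^\beta\le e^{(1-\varepsilon)(\sum L-T)}\Big)\le e^{C_\varepsilon N-(1-\varepsilon)T}. \tag{5.1}
$$

This will give the upper bounds on the probability.

For the lower bounds we use a product law $\mathbb Q$ with two kinds of points:

- The *trapped* points $X_1,\dots,X_M$ are uniform on intervals $I_1,\dots,I_M\subset S$, with repetitions allowed.
- The $N-M$ *free* points are a stratified sample from a density $\varrho$ of total mass $N-M$, with $0\le\varrho\le N\rho_0$. Each is drawn from a piece of unit mass.

Let $\nu$ be the sum of the $N$ marginal laws.

**Lemma 6.** *If the distribution functions of $\nu$ and $N\rho_0$ differ by at most $D\ge1$, then*

$$
H(\mathbb Q)\le\sum_{i\le M}\ln\frac1{|I_i|}+\beta\sum_{i<j\le M}\mathbb E\ln^+\frac1{N^3|X_i-X_j|}+CDN\ln N . \tag{5.2}
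$$

*The expectation for the pair $(i,j)$ is at most $\ln(1/|I_j|)+C$.*

*Proof.* The entropy of $\mathbb Q$ relative to $\omega^{\otimes N}$ is at most the first sum plus $CN\ln N$. Since $W=0$ on $S$, it remains to bound $\mathbb E_{\mathbb Q}\ln A$ from below. Write

$$
\ln|x|=k(x)-\ln^+\frac1{N^3|x|},\qquad k(x)=\ln\max(|x|,N^{-3}).
$$

For $y\in S$, the function $k(\cdot-y)$ has supremum norm and total variation $O(\ln N)$ on $S$. Integrating by parts in each variable, and using $k\ge\ln|\cdot|$, gives

$$
\sum_{i\ne j}\mathbb E\,k(X_i-X_j)\ge N^2\!\int U\rho_0-CDN\ln N .
$$

Likewise $\int U\,d\nu=N\int U\rho_0+O(D)$. The terms of order $N^2$ cancel in $\mathbb E_{\mathbb Q}\ln A$, leaving

$$
\mathbb E_{\mathbb Q}\ln A\ge-2\sum_{i<j}\mathbb E\ln^+\frac1{N^3|X_i-X_j|}-CDN\ln N .
$$

A free point has density at most $CN$, so each pair involving one contributes $O(N^{-2})$. This proves (5.2). The last assertion follows from $\mathbb E\ln^+(|I_j|/|y-X_j|)\le2$, which holds for every $y$. ∎

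### 5.2 A logarithmic singularity: proof of Theorem 3(a)

Put $L(x)=\max\big(1,\ln(1/|x-E|)\big)$. After changing $f_0$ by a bounded continuous function, we have $f=f_0-L^a$.

**Upper bound on the probability.** Let $\mu$ attain the maximum in (1.4) for $\rho_0$, and put $\varphi=(\mu-f)_+$. On $\mathcal B_s$,

$$
\sum\varphi>N\Big(\int\varphi\rho_0+\delta\Big).
$$

The function $\varphi-L^a=\max(\mu-f_0,-L^a)$ is bounded and continuous. It therefore has a Lipschitz majorant, constant outside a compact set, with almost the same $\rho_0$-integral. By (3.14), outside an event of probability $e^{-c_\varepsilon N^2}$, the event $\mathcal B_s$ implies

$$
\sum L^a>N\Big(\int L^a\rho_0+\delta-\varepsilon\Big). \tag{5.3}
$$

Extending $\min(L,R)^a$ radially about $E$ to the upper half plane gives

$$
\|\min(L,R)^a\|^2\le C\int_1^Rl^{2a-2}\,dl . \tag{5.4}
$$

If $a<1/2$, then $\|L^a\|<\infty$, so (5.3) has probability at most $e^{-cN^2}$. Theorem 1 gives $\Phi_-(s)>0$. Also $\Phi_-(s)<\infty$, because a uniform density on a short interval near $E$ belongs to $\mathcal A_s$.

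Now let $a=1/(1+\gamma)$ with $0<\gamma\le1$, and take $R=\ln^2N$. The bound (5.4) is $O(\ln^2N)$ in general, and $O(\ln\ln N)$ for $\gamma=1$. Apply (3.14) to $\min(L,R)^a$. Outside an event that is negligible on the scale (1.10), we get

$$
\sum_kL_k^a\ge(\delta-2\varepsilon)N,
$$

where $L_0\ge L_1\ge\cdots$ are those values $L(x_i)$ which exceed $\ln^2N$.

Hölder's inequality gives $\sum_kL_k^a\le\big(\sum_kb_kL_k\big)^a\zeta_N^{1-a}$. Hence

$$
\sum_kb_kL_k\ge T:=[(\delta-2\varepsilon)N]^{1+\gamma}\,\zeta_N^{-\gamma}.
$$

The eigenvalue of rank $k$ lies within $2e^{-L_k}$ of each of the $k$ preceding ones. For large $N$, we have $2Ne^{-L_k}\le e^{-(1-\varepsilon)L_k}$. The product in (5.1) is therefore at most

$$
\exp\Big(-(1-\varepsilon)\sum_k\beta kL_k\Big)\le e^{(1-\varepsilon)(\sum L-T)} .
$$

Since $e^{(1-\varepsilon)L}$ is integrable, (5.1) applies. Letting $\varepsilon\to0$ gives the required upper bound.

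**Lower bound on the probability.** Let $M=\lfloor N^\gamma/\ln^3N\rfloor$, so that $\zeta_M\sim\zeta_N$. For $0\le k<M$, set

$$
L_k=\Big[\frac{(\delta+\varepsilon)N}{\zeta_M}\,b_k^{-1/\gamma}\Big]^{1+\gamma}.
$$

These numbers tend to infinity uniformly in $k$, and

$$
\sum_kL_k^a=(\delta+\varepsilon)N,\qquad\sum_kb_kL_k=[(\delta+\varepsilon)N]^{1+\gamma}\zeta_M^{-\gamma}.
$$

Trap one point in each interval $(E,E+e^{-L_k})$, and take $\varrho=(N-M)\rho_0$. Lemma 6 applies with $D=M$ and gives

$$
H(\mathbb Q)\le\sum_kb_kL_k+O\big(N^{1+\gamma}/\ln^2N\big).
$$

The error is negligible, including at $\gamma=1$.

The trapped points contribute at most $CM-(\delta+\varepsilon)N$ to the sum of $f$. Complete them by the $p-M$ free points with the smallest values of $f$. By (3.15), applied to $\max(f,-R)$ with $R$ large and fixed, these contribute at most $N(s_0+\varepsilon/2)$ with probability tending to one.

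Thus $\mathbb Q(\mathcal B_s)\to1$. The second inequality of (3.2), followed by $\varepsilon\to0$, completes the proof of (1.10). ∎

### 5.3 An indicator function: proof of Theorem 3(b)

**Construction.** Let $\theta_1,\theta_2,\ldots=\frac12,\frac14,\frac34,\frac18,\ldots$ be the van der Corput sequence. Its first $n$ terms are at least $1/(2n)$ apart. The number of them in $[0,\theta]$ is $n\theta+O(\ln2n)$, uniformly in $\theta\in[0,1]$ [18].

Put $\tau=(1-\sigma)/3$ and $l_j=c\,e^{-j^\gamma}$, with $c$ chosen so that $\sum_jl_j=\tau$. Let $Q$ be the quantile function of $\rho_0$, and define

$$
a_j=\tau+\sigma\theta_j+\sum_{i:\,\theta_i<\theta_j}l_i,\qquad J_j=Q\big((a_j,a_j+l_j)\big),\qquad K=Q([\tau,1-\tau]).
$$

The $J_j$ are disjoint open subintervals of $K$, with $\ln(1/|J_j|)=j^\gamma+O(1)$. The set $\mathcal C=K\setminus\bigcup_jJ_j$ is compact and has mass $\sigma$. Its part to the left of $J_j$ has mass $\sigma\theta_j$.

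For $f=\mathbf 1_{\mathcal C}$ and $0<s<s_0$, the event $\mathcal B_s$ says that $\mathcal C$ contains fewer than $(\sigma-\delta)N$ eigenvalues.

**Upper bound on the probability.** Let $j_0=\lfloor N^{(1-\gamma)/2}\rfloor$. The set $\mathcal C'=K\setminus\bigcup_{j\le j_0}J_j$ is a union of $j_0+1$ intervals. Using ramps of width $c\varepsilon/j_0$, we find a piecewise linear $g\le\mathbf 1_{\mathcal C'}$ with

$$
\int g\rho_0\ge\sigma-\varepsilon,\qquad\|g\|^2\le C\|g\|_{L^2}\|g'\|_{L^2}\le C_\varepsilon j_0 .
$$

We have $N^2/j_0\gg N^{1+\gamma}$. So by (3.14), outside a negligible event, $\mathcal C'$ contains at least $(\sigma-2\varepsilon)N$ eigenvalues. On $\mathcal B_s$, the numbers $m_j$ of eigenvalues in $J_j$ then satisfy $\sum_{j>j_0}m_j\ge(\delta-2\varepsilon)N$.

Consider the array of levels $b_kj^\gamma$, with $k\ge0$ and $j\ge1$. By dominated convergence, the number of levels up to $y$ is

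$$
\sum_k\big\lfloor(y/b_k)^{1/\gamma}\big\rfloor\sim\zeta_\infty y^{1/\gamma}.
$$

The sum of the $n$ lowest levels is therefore asymptotic to $n^{1+\gamma}/((1+\gamma)\zeta_\infty^\gamma)$. For large $N$, it follows that

$$
\sum_{j>j_0}j^\gamma\Big[m_j+\beta\binom{m_j}2\Big]=\sum_{j>j_0}\sum_{k<m_j}b_kj^\gamma\ \ge\ T:=\frac{[(\delta-3\varepsilon)N]^{1+\gamma}}{(1+\gamma)\zeta_\infty^\gamma}.
$$

For $j>j_0$ and large $N$, we have $N|J_j|\le e^{-(1-\varepsilon)j^\gamma}$. Hence the event in (5.1) occurs with $L=\sum_jj^\gamma\mathbf 1_{J_j}$, and $e^{(1-\varepsilon)L}$ is integrable. Letting $\varepsilon\to0$ proves the upper bound.

**Lower bound on the probability.** Fix an integer $r\ge1$, and $\varepsilon>0$ with $\delta+\varepsilon<\sigma$. For each $0\le k<r$, trap one point in each of $J_1,\dots,J_{n_k}$, where

$$
n_k=\big\lfloor(\delta+\varepsilon)N\,b_k^{-1/\gamma}/\zeta_r\big\rfloor .
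$$

This uses $M=(\delta+\varepsilon)N+O(1)$ points. For the free points take

$$
\varrho=N\rho_0-\frac M\sigma\,\rho_0\mathbf 1_{\mathcal C}\ge0 .
$$

By the equidistribution of the $\theta_j$, Lemma 6 applies with $D=O(\ln N)$. Distinct occupied intervals are at least $c/N$ apart, so only pairs in the same interval contribute to (5.2). Therefore

$$
H(\mathbb Q)\le\sum_{k<r}b_k\sum_{j\le n_k}j^\gamma+O(N\ln^2N)\sim\frac{[(\delta+\varepsilon)N]^{1+\gamma}}{(1+\gamma)\zeta_r^\gamma}.
$$

The number of points in $\mathcal C$ is a sum of independent indicators with mean $\sigma N-M$. Hence $\mathbb Q(\mathcal B_s)\to1$. Apply (3.2), then let $r\to\infty$ and $\varepsilon\to0$. This proves (1.11). ∎

### 5.4 Speeds arbitrarily close to $N$: proof of Theorem 3(c)

Let $\varepsilon_k=\kappa4^{-k}$ for $k\ge1$. Choose $N_1<N_2<\cdots$ such that $\frac12\varepsilon_k^N\ge e^{-v_N}$ for all $N\ge N_k$.

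Let $O_k$ be the set of $x$ for which the fractional part of $n_kx$ lies in $(0,\varepsilon_k)$. For fixed $N$, the indicator of $O_k^N$ converges weak-* to the constant $\varepsilon_k^N$ as $n_k\to\infty$. We can therefore choose $n_k$ so large that $\rho_0(O_k)<2\varepsilon_k$ and

$$
\mathbb P(\text{all }x_i\in O_k)\ge\tfrac12\varepsilon_k^N\qquad\text{for all }N\le N_{k+1}.
$$

Let $f$ be the indicator of the complement of $\bigcup_kO_k$. The union has mass less than $2\kappa/3$, so $s_0>0$. For $N_k\le N\le N_{k+1}$, we have $\mathbb P(s_N=0)\ge\frac12\varepsilon_k^N\ge e^{-v_N}$. ∎

## 6 Conclusion

### 6.1 The extent of the universal scenario

The two rate functions of [1] hold far beyond smooth monotonic test functions. The Coulomb gas formula needs no regularity of $f$, and for singularities in the bulk the fermionic formula is limited only by the integrability of $e^{-tf}$.

What can fail is the direct passage from one phase to the other at $s_0$. For bounded $f$ the cost below $s_0$ is always much larger than $N$, but no stronger general lower bound holds.

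The regimes also depend differently on $\beta$. The rate is independent of $\beta$ in Phase II and proportional to $\beta$ in Phase I. In (1.11), it is the ground state energy of a second family of fictitious fermions, with levels $(1+\beta k)j^\gamma$, and depends on $\beta$ through a Hurwitz zeta function.

### 6.2 Other open questions

For a general bounded $f$, the bounds (1.6) differ by constant factors and by a shift of $s$. We do not know an explicit functional giving the exact leading term for all such $f$. Theorem 3 suggests that it would have to retain the integer occupation of short intervals.

Theorem 2 does not cover singularities at the edges $x_\pm$ or in $\Omega\setminus S$. We have also not considered the limits $\kappa\to0$ and $\kappa\to1$.
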